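# Which Adversary Makes a Selfish Agent Differentially Private?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coupon game of Chen, Sheffet and Vadhan, an agent $B$ with one secret bit picks a coupon and then pays an adversary $A$ according to how well $A$ predicts the bit. When the payment is the logarithmic score, $B$'s equilibrium strategy is differentially private. We give $B$ a secret of $n$ bits and ask which adversaries still have this effect.

The obvious candidate is the informed adversary, who predicts each bit knowing all the others. Suppose the bits are independent and no bit changes the value of a coupon by more than $\rho$. We show that with two coupons every equilibrium is $2\rho$-differentially private, for every $n$. With three coupons and uniform bits, the worst-case privacy loss is $\Theta(n)$ for every fixed $\rho>0$, and the unique equilibrium strategy can separate two neighboring secrets with exponentially small error.

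We also show that any payment that induces differential privacy under all priors must contain the logarithmic score on the entire secret. As a consequence, exactly one pattern of side information works for all priors: the adversary predicts the bits in some order, knowing the earlier ones and none of the later ones.

## 1 Introduction

Differential privacy [DMNS06] is usually imposed on a mechanism by its designer. Chen, Sheffet and Vadhan [CSV14] asked whether it can instead come from self-interest. In their game, $B$ enjoys a coupon that matches her type, but her choice helps $A$ predict that type, and good predictions cost her money. For the logarithmic scoring rule they found that the privacy parameter of the equilibrium is set by the value of the coupon.

Their secret is a single bit. This hides a modeling decision, because an adversary who attacks the only bit has no other bits to know. With $n$ bits we must say what she knows. The customary reading of differential privacy is that it protects each bit from an *informed* adversary, who has seen the rest of the database. One would therefore expect an agent who really faces this adversary to behave in a differentially private way. This leads to our question.

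> *What must the adversary know, and how must she be paid, for a selfish agent with many secret bits to choose differential privacy?*

**Our model.** Agent $B$ has a type $x\in\{0,1\}^n$ drawn from a known prior. She may be a person with $n$ sensitive attributes, or a curator liable for $n$ records. She picks a coupon from a finite menu. The menu has *sensitivity* $\rho$ if flipping one bit changes the value of any coupon by at most $\rho$. Agent $A$ sees the coupon, acts, and collects a payment from $B$. In our main examples $A$ forecasts each bit given some of the other bits, and each forecast is paid by the logarithmic score. For $n=1$ all these examples reduce to the logarithmic payment of [CSV14].

**Our results and paper organization.** After the preliminaries in Section 2, we prove the following.

1. Section 3 treats arbitrary payments. If all equilibria are $2\kappa\rho$-differentially private under all priors, then $A$'s value function is that of the logarithmic score on the whole type, at stake $1/\kappa$, plus a convex function. We deduce that among the $2^{n(n-1)}$ patterns of side information, only the $n!$ sequential ones have such a guarantee.

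2. Section 4 considers the informed adversary under independent bits. Here she profits at least as much as the sequential adversary from every strategy of $B$. If the menu has two coupons, every equilibrium is $2\rho$-differentially private. For uniform bits and any menu, the privacy loss is $O(n)$, and the average divergence between neighbors is at most $\rho^2/2$.

3. Section 5 contains our main result. With uniform bits, three coupons suffice to make the privacy loss $\Omega(n)$, however small the constant $\rho$ is. Approximate differential privacy fails as well.

Thus giving the sequential adversary *more* information can raise $B$'s privacy loss from $2\rho$ to $\Omega(n)$, with the same menu and the same independent bits.

### 1.1 Related Work

The closest work is [CSV14], which analyzes two types and two coupons. Ananthakrishnan et al. [ADW+24] obtain behavior resembling Randomized Response in a price-discrimination game, also with two types of buyer. Shokri [Sho15] optimizes against an inferring adversary with differential privacy as a constraint. Cummings et al. [CLPR16] show that strengthening an imposed privacy guarantee can reveal more in equilibrium. Bon et al. [BBRR26] and Bell et al. [BJLR26] use scoring rules and adversarial losses to define and compare privacy guarantees.

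A logarithmic score on the whole type charges $B$ the mutual information between type and coupon. It is known that the optimal channel then has logit form [MM15], and that it is an exponential mechanism [MT07] and hence differentially private [Mir12]. We recall this as Proposition 3.1. Our contribution in Section 3 is the converse.

The informed adversary charges $B$ the erasure mutual information $\sum_i I(X_i;S\mid X_{-i})$ of Verdú and Weissman [VW08]. This is a neighborhood-based cost in the sense of Hébert and Woodford [HW21], with the edges of the cube as neighborhoods. Cuff and Yu [CY16] show that bounding each term under *all* priors is a guarantee between pure and approximate differential privacy. Our agent faces one prior and optimizes. It is well known that informed adversaries can understate leakage when records are correlated [KM11, CY16], but our main result has no correlation. We know of no earlier bounds on the differential privacy of optimal channels for this cost when $n>1$.

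We borrow two standard methods. One is to recover utilities from a desired behavior, as in the revealed-preference theory of information costs [CDL22]. The other is the use of maximum principles and barrier functions from elliptic equations.

## 2 Preliminaries

### 2.1 The Game and the Equilibrium Concept

The game proceeds as follows.

0. The type $x\in\{0,1\}^n$ is drawn from a prior $D$ of full support.
1. $B$ picks a coupon $s$ with probability $\sigma_s(x)$ and gains $u(x,s)$.
2. $A$ sees $s$, takes an action $a$, and receives $P(a,x)\in[-\infty,\infty)$ from $B$.

We write $X$ and $S$ for the random type and coupon. A coupon is *used* if it has positive probability. In a Bayesian Nash Equilibrium (BNE), every type of $B$ best-responds to $A$, and $A$ best-responds to her posterior after every used coupon.

Let $U$ be $B$'s expected utility. Since $A$ cannot affect the coupon's value, a BNE is exactly a saddle point of $U$, with $B$ maximizing and $A$ minimizing.

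We assume that every belief $\pi$ of full support has a best response whose payments are all finite. The *value function* $g(\pi)=\max_a\sum_x\pi(x)P(a,x)$ is then convex on the open simplex.

A *pattern of side information* is a list of sets $V_i\subseteq[n]\setminus\{i\}$. Under such a pattern, $A$'s action is a conditional forecast for every bit, and
$$P(a,x)=\sum_{i=1}^n\ln a_i(x_i\mid x_{V_i}).$$
Her best response is to report her true conditional beliefs. The adversary is *informed* if $V_i=[n]\setminus\{i\}$ for all $i$. She is *sequential* if $V_i=\{1,\dots,i-1\}$ after relabeling the bits.

### 2.2 Differential Privacy

Let $x^i$ be $x$ with bit $i$ flipped, and let $\operatorname{Lip}f=\max_{x,i}|f(x)-f(x^i)|$. The sensitivity of a menu is $\rho=\max_s\operatorname{Lip}u(\cdot,s)$. The *privacy loss* of a strategy is
$$\epsilon(\sigma)=\max_{s\text{ used}}\ \operatorname{Lip}\ln\sigma_s ,$$
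which is infinite if some type never picks a used coupon. This is the least $\epsilon$ for which $\sigma$ is $\epsilon$-differentially private.

**Definition 2.1.** For $\kappa>0$, a payment is *$\kappa$-private* if $\epsilon(\sigma)\le2\kappa\rho$ for every prior, every menu of sensitivity $\rho$, and every BNE strategy $\sigma$.

## 3 The Coupon Game with General Payments

### 3.1 A Benchmark: The Sequential Adversary

**Proposition 3.1** (essentially [Mir12, MM15]). *The sequential adversary is $1$-private.*

*Proof.* By the chain rule, after a used coupon $s$ the payment is $\ln\Pr[X=x\mid S=s]$. A type that never picked $s$ would gain infinitely by picking it, so $\sigma_s>0$. Every type is therefore indifferent among the used coupons. This gives $\sigma_s(x)\propto\Pr[S=s]\,e^{u(x,s)}$, normalized over $s$. Flipping a bit changes the numerator and the normalizer by a factor of at most $e^\rho$ each. ∎

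### 3.2 The Logarithmic Score Is Necessary

**Theorem 3.2.** *If a payment is $\kappa$-private, even just for two-coupon menus, then*
$$g(\pi)-\frac1\kappa\sum_x\pi(x)\ln\pi(x)$$
*is convex on the open simplex. In particular, for every joint distribution of $(X,S)$ with full support, seeing $S$ raises $A$'s expected payment by at least $I(X;S)/\kappa$.*

Convex functions are the value functions of proper scoring rules [GR07]. So, in value, the payment is a logarithmic score plus another proper scoring rule.

*Proof.* Take beliefs $\pi,\pi'$ of full support, with finite best responses $a,a'$. For $p\in(0,1)$, consider the prior $D=(1-p)\pi+p\pi'$ and the strategy $\sigma_1=p\pi'/D$, $\sigma_0=1-\sigma_1$. Its posteriors are $\pi$ and $\pi'$. Set
$$u(\cdot,0)=-u(\cdot,1)=\tfrac12\big(P(a,\cdot)-P(a',\cdot)\big).$$
If $A$ answers coupons $0,1$ with $a,a'$, every type is indifferent, so we have a BNE. Applying $\kappa$-privacy and letting $p\to0$ gives
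$$\operatorname{Lip}(\ln\pi'-\ln\pi)\le\kappa\operatorname{Lip}\big(P(a',\cdot)-P(a,\cdot)\big).\tag{1}$$
Modulo constant functions, $P(a,\cdot)$ and $P(a',\cdot)$ are subgradients of $g$ at $\pi$ and $\pi'$.

We use Alexandrov's theorem in the following form [RW98, Theorem 13.51; EG92, Sections 6.3–6.4]. For almost every $\pi$ there is a symmetric positive semidefinite $Q$ such that every subgradient at $\pi+v$ equals $\nabla g(\pi)+Qv+o(|v|)$. Moreover, the distributional Hessian of $g$ is a positive semidefinite measure whose absolutely continuous part has density $Q$.

At such a point, (1) gives
$$\operatorname{Lip}(v/\pi)\le\kappa\operatorname{Lip}(Qv)\qquad\text{whenever }\sum_xv(x)=0.$$
Among these $v\neq0$, choose one that minimizes $\langle v,Qv\rangle/\sum_xv(x)^2/\pi(x)$, and call the minimum $\lambda\ge0$. Then $Qv=\lambda v/\pi$ modulo constants. Since $v/\pi$ is not constant, $\operatorname{Lip}(v/\pi)>0$, and so $\lambda\ge1/\kappa$.

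The form $\sum_xv(x)^2/\pi(x)$ is the Hessian of $\sum_x\pi(x)\ln\pi(x)$. Hence the continuous function in the theorem has a positive semidefinite distributional Hessian, and is convex. The last assertion is Jensen's inequality for this function. ∎

**Corollary 3.3.** *A pattern of side information is $\kappa$-private for some finite $\kappa$ if and only if it is sequential.*

*Proof.* One direction is Proposition 3.1. For the other, Theorem 3.2 and continuity give
$$\sum_iI(X_i;S\mid X_{V_i})\ge I(X;S)/\kappa\tag{2}$$
for all joint distributions.

Let $X$ be uniform and let $S$ be the parity of a nonempty set $T$ of bits. The left side of (2) vanishes unless some $i\in T$ has $T\setminus\{i\}\subseteq V_i$. Apply this to $T=[n]$, remove the resulting $i$, and repeat. After relabeling, $V_i\supseteq\{1,\dots,i-1\}$ for all $i$.

Suppose that $j\in V_i$ for some $j>i$. Then also $i\in V_j$. Let $X_i=X_j=S$ be a uniform bit, and let the other bits be constant. The left side of (2) vanishes while the right side does not, a contradiction. ∎

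## 4 The Coupon Game with an Informed Adversary

Corollary 3.3 rules out the informed adversary by using correlated bits. From now on **the prior is a product distribution**. Then $I(X_i;S\mid X_{-i})\ge I(X_i;S\mid X_{<i})$, so (2) holds with $\kappa=1$ and that obstruction disappears.

Let $E_if(x)$ be the average of $f$ when bit $i$ of $x$ is redrawn from its prior.

**Lemma 4.1.** *In every BNE, each used coupon has $\sigma_s>0$ everywhere, and*
$$u(x,s)+\sum_i\ln\frac{E_i\sigma_s(x)}{\sigma_s(x)}\tag{3}$$
*takes the same value for all used $s$.*

*Conversely, an everywhere positive strategy for which (3) does not depend on $s$ is a BNE strategy. If its functions $\sigma_s$ are linearly independent, it is the only BNE strategy.*

*Proof.* If a used $\sigma_s$ vanishes somewhere, there are neighbors with $\sigma_s(x)>0=\sigma_s(x^i)$. Given $s$ and $x_{-i}$, agent $A$ is then certain of $x_i$. So type $x^i$ gains infinitely by picking $s$, whereas her equilibrium utility is finite.

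For $\sigma_s>0$, the forecast of the true bit is $D_i(x_i)\sigma_s(x)/E_i\sigma_s(x)$. Thus (3) is $B$'s utility from $s$, up to a term depending only on $x$. This proves the first assertion and its converse.

For uniqueness, let $(\sigma,a)$ be the positive BNE and $(\sigma',a')$ any BNE, where $a,a'$ now denote strategies of $A$. Then
$$U(\sigma,a)\ge U(\sigma',a)\ge U(\sigma',a')\ge U(\sigma,a')\ge U(\sigma,a).$$
So $a$ is a best response to $\sigma'$. By strict propriety, if $\sigma'$ uses $s$ then $\sigma'_s$ and $\sigma_s$ have the same ratio across every edge. Hence $\sigma'_s=c_s\sigma_s$ for all $s$, with constants $c_s\ge0$. Since $\sum_s(c_s-1)\sigma_s=0$, linear independence gives $\sigma'=\sigma$. ∎

### 4.1 Two Coupons

**Theorem 4.2.** *Against the informed adversary, under any product prior, every BNE that uses at most two coupons has $\epsilon(\sigma)\le2\rho$.*

*Proof.* If one coupon is used, then $\epsilon(\sigma)=0$. Otherwise call the used coupons $0$ and $1$. Write $p=\sigma_1$, $\ell=\operatorname{logit}p=\ln\frac p{1-p}$, and $\Delta=u(\cdot,1)-u(\cdot,0)$. Lemma 4.1 says that
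$$n\ell(x)=\Delta(x)+\sum_j\operatorname{logit}E_jp(x).\tag{4}$$
Choose $x$ and $i$ with $\ell(x^i)-\ell(x)=M:=\operatorname{Lip}\ell$.

The map $\Phi(q)=e^Mq/(1-q+e^Mq)$ adds $M$ to the logit, and it is increasing and concave. We have $p(y^i)\le\Phi(p(y))$ for all $y$. For $j\ne i$, bit $j$ is redrawn from the same distribution at $x$ and at $x^i$. Jensen's inequality therefore gives $E_jp(x^i)\le\Phi(E_jp(x))$.

So the $j$th term of the sum in (4) grows by at most $M$ from $x$ to $x^i$, while the $i$th term does not change. Hence $nM\le2\rho+(n-1)M$, that is, $M\le2\rho$. Finally, $\ln p$ and $\ln(1-p)$ are $1$-Lipschitz functions of $\ell$. ∎

### 4.2 Any Number of Coupons

For the rest of the paper the prior is uniform. Let $\varphi(a)=\ln\frac{1+e^a}2$, which is convex and has $0<\varphi'<1$. For a function $h$ on a cube of any dimension, define
$$F[h](x)=\sum_i\varphi\big(h(x^i)-h(x)\big),\qquad R[h]=F[h]-h.$$
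With $h_s=\ln\sigma_s$, expression (3) is $u(x,s)+F[h_s](x)$.

We will often single out one bit, writing $x=(b,y)$ and $h^b(y)=h(b,y)$. We call the two halves of the cube *layers*. Directly from the definitions,
$$F[h](b,y)=R[h^b](y)+\ln\frac{e^{h^0(y)}+e^{h^1(y)}}2 .\tag{5}$$

**Theorem 4.3.** *Against the informed adversary with the uniform prior, every BNE has $\epsilon(\sigma)\le(2\rho+\ln2)n$. Moreover, for every $i$,*
$$\mathbb E_x\,\mathrm{KL}\big(\sigma(x)\,\|\,\sigma(x^i)\big)\le\rho^2/2.$$

*Proof.* We consider only used coupons. The function $F[h_s]-F[h_{s'}]=u(\cdot,s')-u(\cdot,s)$ is $2\rho$-Lipschitz. It is nonpositive at a maximizer of $h_s-h_{s'}$, so it is at most $2\rho n$ everywhere. Jensen's inequality gives $\sum_{s'}\sigma_{s'}(x)F[h_{s'}](x)\le0$. Thus $F[h_s]\le2\rho n$. The first claim follows from $\varphi(a)\ge\max\{a,0\}-\ln2$.

For the second claim, split along bit $i$. By Lemma 4.1 and (5), the quantity
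$$u((1,y),s)-u((0,y),s)+F[h^1_s](y)-F[h^0_s](y)-\big(h_s^1(y)-h_s^0(y)\big)$$
does not depend on $s$. Multiplying it by $\sigma_s^1(y)-\sigma_s^0(y)$ and summing over $s$ and $y$ therefore gives zero.

Gibbs' inequality on each edge shows that $\sum_ye^{h}F[h]\le\sum_ye^{h}F[\tilde h]$ for any $h,\tilde h$. So the $F$ terms contribute at most zero. Put $K=\mathbb E_y\sum_s(\sigma^1_s-\sigma^0_s)(h^1_s-h^0_s)$. Using Pinsker's inequality, we obtain
$$K\le\rho\,\mathbb E_y\|\sigma^1(y)-\sigma^0(y)\|_1\le\rho\sqrt K.$$
The expectation in the theorem is $K/2$. ∎

## 5 The Coupon Game with Three Coupons

**Theorem 5.1.** *There is a constant $c>0$ such that the following holds for every $\rho\in(0,1]$ and all sufficiently large $n$. Against the informed adversary with the uniform prior, some three-coupon menu of sensitivity at most $\rho$ has a unique BNE strategy $\sigma$, and for some coupon $s$ and some neighbors $x,x'$,*
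$$\sigma_s(x)\ge1-e^{-c\rho^4n},\qquad\sigma_s(x')\le e^{-c\rho^4n}.$$

So the linear bound of Theorem 4.3 has the right order. Moreover, $\sigma$ is not $(\epsilon,\delta)$-differentially private for any $\epsilon=o(n)$ and constant $\delta<1$.

We construct the strategy first and recover the menu from it. The strategy depends on one special bit and on the Hamming weight of the others. Coupon $0$ is a default, and coupons $1$ and $2$ take turns being popular as the weight increases.

During the first turn the two layers differ only slightly. At the end of each turn, we let the probability of the unpopular coupon rise steeply with the weight, while remaining tiny. The equilibrium conditions then force that coupon to be far rarer in layer $0$ than in layer $1$. On its own turn it can therefore take over layer $1$ alone. The gap between the layers is passed back and forth and grows geometrically. The third coupon is needed because one coupon must stay rare while the other two trade places.

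### 5.1 Proof of Theorem 5.1: From Strategies to Menus

Let $N=n-1$. The operator $R$ now acts on functions on $\{0,1\}^N$.

**Lemma 5.2.**

1. *If $R[f]\le R[h]$ everywhere, then $h\le f$ everywhere.*
2. *For every $W$, the equation $R[h]=W$ has a solution.*
3. *$\operatorname{Lip}h\le\operatorname{Lip}R[h]$.*

*Proof.* For part 1, at a maximizer of $h-f$ we have $F[h]\le F[f]$. So $0\le R[h]-R[f]\le-(h-f)$ there.

For part 2, the map $h\mapsto(F[h]+Nh-W)/(N+1)$ is monotone, and adding a constant to its input adds $N/(N+1)$ times that constant to its output. It is therefore a contraction in the supremum norm. Its fixed point solves the equation.

For part 3, take $y,i$ with $h(y^i)-h(y)=\operatorname{Lip}h$. Each term of $F[h](y^i)$ is at most the corresponding term of $F[h](y)$. Hence $R[h](y)-R[h](y^i)\ge\operatorname{Lip}h$. ∎

**Lemma 5.3.** *Suppose the functions $h_s^b$, for $b\in\{0,1\}$ and $s\in\{0,1,2\}$, satisfy*
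$$\sum_se^{h_s^b}=1,\qquad\operatorname{Lip}R[h^b_s]\le L,\qquad\big|R[h_s^0]-R[h_s^1]+R[h_0^1]-R[h_0^0]\big|\le L.$$
*Then $\sigma_s(b,y)=e^{h_s^b(y)}$ is a BNE strategy for a menu of sensitivity at most $3L$.*

*Proof.* Set
$$u((b,y),s)=R[h_0^b](y)-R[h_s^b](y)-\ln\frac{e^{h_s^0(y)}+e^{h_s^1(y)}}2.$$
By (5), expression (3) equals $R[h_0^b](y)$ for every $s$, so Lemma 4.1 applies. Flipping $b$ changes $u$ by at most $L$. Flipping a bit of $y$ changes each of the three terms by at most $L$, using Lemma 5.2(3) for the last one. ∎

Write $z=|y|-N/2$, where $|y|$ is the Hamming weight. If $h$ depends only on $z$, then
$$R[h](z)=\sum_\pm\Big(\frac N2\mp z\Big)\varphi(a_\pm)-h(z),\qquad a_\pm=h(z\pm1)-h(z).\tag{6}$$
For smooth $h$ we use this formula for all real $|z|\le N/2$. Below, $\|\cdot\|$ denotes the maximum absolute value on $[z-1,z+1]$.

**Lemma 5.4.** *For smooth functions $h,d,t$,*
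$$R[h]'=O\Big(\|h'\|+\big(|z|+N\|h'\|\big)\|h''\|+N\|h'''\|\Big),\tag{7}$$
$$R[h-t]-R[h]=t+\Big(z+\frac N4d'\Big)t'+O\Big(N\|t''\|+N\|t'\|\big(\|(h+d)'\|+\|t'\|+\|d''\|+\|d'\|^3\big)\Big).\tag{8}$$

*Proof.* The function $\varphi'$ is Lipschitz, and $\varphi'(a)=\frac12+\frac a4+O(|a|^3)$. Differentiating (6) gives
$$R[h]'=O(\|h'\|)+\tfrac N4(a_+'+a_-')+\tfrac z2(a'_--a'_+)+O(N\|h'\|\|h''\|).$$
Here $a_\pm'=O(\|h''\|)$ and $a'_++a'_-=O(\|h'''\|)$, which proves (7).

For (8), let $e_\pm=t(z\pm1)-t(z)=\pm t'+O(\|t''\|)$. By the mean value theorem, $\varphi(a_\pm-e_\pm)-\varphi(a_\pm)=-\varphi'(\tilde a_\pm)e_\pm$, where
$$\tilde a_\pm=\mp d'+O\big(\|(h+d)'\|+\|t'\|+\|d''\|\big).$$
Substitute this into (6), and use
$$-\Big(\frac N2-z\Big)\Big(\frac12-\frac{d'}4\Big)+\Big(\frac N2+z\Big)\Big(\frac12+\frac{d'}4\Big)=z+\frac N4d'.\qquad∎$$

### 5.2 Proof of Theorem 5.1: Constructing Layer 1

**Profiles.** Fix the following smooth functions on $\mathbb R$. The letter $C$ denotes positive constants that depend only on these choices.

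- $\alpha$ takes values in $[-1,1]$, attains $1$, and equals $-1$ outside a compact subset of $(0,1)$. It has two zeros, both of order three. Hence $(\alpha')^2\le C|\alpha|$.
- $\psi=\Gamma\circ\alpha$, where $\Gamma$ is smooth, nondecreasing and zero on $(-\infty,\frac12]$. We take $\Gamma$ steep enough that $\psi'\le-2$ on some interval $\Lambda$. Then $\psi\ge0$ and $\psi'\alpha'\ge(\psi')^2/C$, and $\alpha\ge\frac12$ on the support of $\psi$.
- $\nu$ is nondecreasing from $0$ to $1$, and $\nu'$ is supported in $\Lambda$.
- $\omega$ takes values in $[0,1]$, has compact support in $(0,1)$, and equals $1$ near the support of $\psi$.
- $\gamma$ is nondecreasing, with $\gamma(v)=1$ for $v\le1$ and $\gamma(v)=v^3$ for $v\ge2$.

**Parameters.** Let $r=\rho/24$. We will choose a small absolute constant $\eta\le1$, then take $\theta$ to be a small absolute multiple of $r$, and finally take $N$ large. Constants in $O(\cdot)$ may depend on $\eta$, but not on $\theta$, $r$ or $N$. Set
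$$z_0=N^{0.68},\qquad\beta_0=\theta N^{0.04},\qquad\beta(z)=\beta_0\,\gamma(z/z_0).$$
Thus $\beta=\beta_0$ for $z\le z_0$, and $\beta=\theta z^3/N^2$ for $z\ge2z_0$. A quantity is *negligible* if it is smaller than every power of $1/N$, as $e^{-\beta_0/2}$ is.

**Stages.** For $j\ge0$ let $z_j=(1+\eta)^jz_0$ and $w_j=\eta z_j$. Also let $z_{-1}=z_0/2$ and $w_{-1}=N^{0.57}$. Let $J$ be the largest index with $z_J\le\theta N$.

For $-1\le j<J$, *stage $j$* is the interval $[z_j,z_j+w_j]$, with local coordinate $v_j=(z-z_j)/w_j$. In even stages coupon $1$ *leads* and coupon $2$ *follows*. In odd stages, including stage $-1$, the roles are reversed.

Define on the whole line
$$k(z)=-\beta_0+\big(\beta_0+\alpha(v_{-1})\big)\,\omega(v_{-1}).$$
For $s\in\{1,2\}$, define the smooth functions
$$\ell_s=\begin{cases}\beta\,\alpha(v_j)&\text{in stages }j\ge0\text{ that }s\text{ leads},\\ k&\text{in stage }-1\text{, if }s=2,\\-\beta&\text{elsewhere},\end{cases}\qquad
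d_s=\begin{cases}\dfrac{4z_jw_j}N\,\psi(v_j)&\text{in stages }j\text{ in which }s\text{ follows},\\[1ex]0&\text{elsewhere}.\end{cases}$$
Let $\zeta=\ln(1+e^{\ell_1}+e^{\ell_2})$ and $\xi=\ln(1+e^{k-r})$. We specify four of the six functions:
$$h_0^1=-\zeta,\qquad h_s^1=\ell_s-d_s-\zeta\quad(s=1,2),\qquad h_0^0=-\xi.$$
Since $\ell_s=-\beta$ wherever $d_s\ne0$, the sum $\sum_se^{h_s^1}$ differs negligibly from $1$.

**Derivative bounds.** Let $i\in\{1,2,3\}$. For $z\le z_0$, the chain rule gives
$$\ell_s^{(i)},\ \zeta^{(i)},\ \xi^{(i)}=O(N^{-0.53i}),\qquad d_s^{(i)}=O(N^{0.25-0.57i}).\tag{9}$$
All these derivatives vanish for $z\le z_0/2$.

For $z_0\le z\le N$, the function $\xi$ is constant, and
$$\ell_s',\zeta'=O\Big(\frac\beta z\Big),\quad\ell_s'',\zeta''=O\Big(\frac\beta{z^2}\Big),\quad\ell_s''',\zeta'''=O\Big(\frac{\beta^{3/2}}{z^3}\Big),\quad d_s^{(i)}=O\Big(\frac{z^{2-i}}N\Big).\tag{10}$$
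In this range $\beta/z^2=O(\theta/N)$, and $d_s=0$ for $z\ge\theta N$. Both (9) and (10) hold within distance $1$ of $z_0$.

Only the bounds on $\zeta''$ and $\zeta'''$ need an argument. In a stage, $\zeta$ and its first three derivatives differ negligibly from those of $\ln(1+e^\ell)$, where $\ell=\beta\alpha(v_j)$. The inequality $(\alpha')^2\le C|\alpha|$ gives $(\ell')^2=O(\beta/z^2)\,|\ell|$. The second and third derivatives of $\ln(1+e^\ell)$ with respect to $\ell$ are $O(e^{-|\ell|})$, and this factor absorbs the powers of $|\ell|$. Beyond the last stage, $\zeta$ and its derivatives are negligible.

**Claim 5.5.** *Each of the four specified functions has $\operatorname{Lip}R[h]\le r$.*

*Proof.* Apply (7). For $z\le z_0$, the first three derivatives of $h$ are $O(N^{-0.32})$, $O(N^{-0.89})$ and $O(N^{-1.46})$, and they vanish for $z\le z_0/2$. So $R[h]'=o(1)$.

For $z_0\le z\le\theta N+1$, they are $O(\theta)$, $O(1/N)$ and $O(N^{-3/2})$. For larger $z$ the same bounds hold, and the second improves to $O(\theta/N)$. In both cases $R[h]'=O(\theta)+o(1)$, which is at most $r$ in absolute value by the choice of $\theta$. ∎

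### 5.3 Proof of Theorem 5.1: Constructing Layer 0

For $s\in\{1,2\}$, Lemma 5.3 requires $R[h_s^0]$ to be close to
$$W_s^*=R[h_s^1]-R[h_0^1]+R[h_0^0].$$
We will obtain $h_s^0$ by solving such an equation. To show that the solution is very negative, we first build an upper barrier.

Define a smooth nondecreasing function $\mu_s$ that starts at $0$. In each stage $j$ in which $s$ follows, $\mu_s$ rises from its current value to $3z_{j+2}\beta(z_{j+2})$, as an affine function of $\nu(v_j)$. Elsewhere it is constant. Then $0\le\mu_s\le Cz\beta$ for $z>0$, with $C$ independent of $\eta$.

Let $\chi(z)=\nu(4z/z_0-3)$, which is $0$ for $z\le\frac34z_0$ and $1$ for $z\ge z_0$. Put
$$\tau_s=r-\frac{\chi\beta}2+\frac{\mu_s}z,\qquad\bar h_s=\ell_s-d_s-\tau_s-\xi,$$
where $\mu_s/z$ is $0$ for $z\le0$. The derivatives of $\tau_s$ satisfy the bounds given for $\ell_s$ in (9) and (10).

The leader of stage $j\ge0$ followed in stage $j-1$, so it has $\mu_s/z\ge3\beta$ throughout stage $j$. Wherever $s$ does not lead, $\ell_s=-\beta$. Therefore
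$$\bar h_s\le-\beta/2\quad\text{everywhere, except for }s=2\text{ in stage }-1.\tag{11}$$
In the exceptional case the barrier is explicit:
$$\bar h_2=\tilde h:=k-r-\xi\quad\text{for }z\le\tfrac34z_0,\qquad\text{and}\qquad e^{\tilde h}+e^{h^0_0}=1.\tag{12}$$

**Claim 5.6.** *$R[\bar h_s]\le W_s^*+2r$ everywhere. For $z\le0.6z_0$ we also have $|R[\bar h_2]-W_2^*|\le2r$.*

*Proof.* Let $Z=\zeta-\xi$. Then $\bar h_s=h_s^1-(\tau_s-Z)$ and $h_0^1=h_0^0-Z$. Apply (8) to $(h,d,t)=(h_s^1,d_s,\tau_s-Z)$ and to $(h_0^0,0,Z)$, and add the results:
$$R[\bar h_s]-W_s^*=\mathcal E+\text{error},\qquad\mathcal E=(z\tau_s)'+\frac N4d_s'\,(\tau_s'-Z').$$
For $z\le z_0$, the error is $O(N^{-0.06})$ by (9). For $z\ge z_0$, by (10) it is
$$O\Big(\frac{N\beta}{z^2}+\frac{N\beta^2}{z^2}+\frac\beta z+\theta^2\beta\Big)=O(\theta\beta),$$
which is at most $\beta/4$ for small $\theta$.

If $s=2$ and $z\le0.6z_0$, then $\tau_s=r$ and $d_s=0$, so $\mathcal E=r$. This proves the second assertion. For the first, it suffices to show that
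$$\mathcal E\le r+o(1)\quad\text{for }z\le z_0,\qquad\mathcal E\le r-\beta/4\quad\text{for }z\ge z_0.\tag{13}$$

Since $\chi\beta$ is nondecreasing and vanishes for $z\le0$, we have $(z\tau_s)'\le r-\chi\beta/2+\mu_s'$. Off the support of $d_s$ we have $\mu_s'=0$, and (13) follows.

Now take a point of the support of $d_s$, in stage $j$. Evaluate $\alpha,\psi$ and their derivatives at $v_j$. Then $\frac N4d_s'=z_j\psi'$ and $|\tau_s'-\mu_s'/z|\le C\beta/z$. Hence
$$\mathcal E\le r-\frac{\chi\beta}2+\mu_s'\Big(1+\frac{z_j}z\psi'\Big)+\Big(C\beta|\psi'|-z_j\psi'Z'\Big).$$
The term with $\mu_s'$ is nonpositive, because $\mu_s'>0$ only where $\psi'\le-2$, and $z\le2z_j$. This is where the steep rise of the rare coupon allows the gap between the layers to grow. It remains to bound the last bracket.

*Case $j\ge0$.* The leader has $\ell=\beta\alpha\ge\beta/2$ here, so $Z'$ differs negligibly from $\ell'$. Thus $|Z'-\beta\alpha'/(\eta z_j)|\le C\beta/z$. Using $\psi'\alpha'\ge(\psi')^2/C$, the bracket is at most
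$$\beta\Big(C|\psi'|-\frac{(\psi')^2}{C\eta}\Big)\le C'\eta\beta,$$
where $C'$ does not depend on $\eta$. We fix $\eta$ so that $C'\eta\le\frac14$. Since $\chi=1$ here, (13) follows.

*Case $j=-1$.* Here $k=\alpha\in[\frac12,1]$. Up to a negligible term,
$$Z'=\big(\varphi'(\alpha)-\varphi'(\alpha-r)\big)\,\alpha'/w_{-1},$$
and the first factor is at least $r/C$. Since $z_{-1}/w_{-1}=N^{0.11}/2$, the bracket is at most
$$C\beta_0|\psi'|-\frac{rN^{0.11}}C(\psi')^2+o(1)\ \le\ O\Big(\frac{N^{0.08}}{rN^{0.11}}\Big)+o(1)=o(1).$$
This proves (13). ∎

Let $W_1=W_1^*+2r$. Let $W_2=R[\bar h_2]$ for $z\le0.6z_0$, and $W_2=W_2^*+2r$ elsewhere. By Lemma 5.2(2), we may define $h_s^0$ by $R[h_s^0]=W_s$. Claims 5.5 and 5.6 and Lemma 5.2(1) give
$$|R[h_s^0]-W_s^*|\le2r,\qquad\operatorname{Lip}R[h_s^0]\le7r,\qquad h_s^0\le\bar h_s.\tag{14}$$

**Claim 5.7.** *$\sum_se^{h_s^0}=1+O(N^{-3})$.*

*Proof.* Outside stage $-1$, the function $\xi$ is negligible, and so are $e^{h_1^0}$ and $e^{h_2^0}$ by (11) and (14). Inside stage $-1$, $e^{h_1^0}$ is still negligible. By (12) and (14), it is then enough to show that $h_2^0\ge\tilde h-N^{-3}$ in that stage. Let
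$$q(z)=N^{-3}\,\frac{\cosh(z/\sqrt N)}{\cosh(0.55z_0/\sqrt N)}.$$
We have $\tilde h'=O(N^{-0.53})$ on the whole line. So (6) and the convexity of $\varphi$ give
$$R[\tilde h-q]\ge R[\tilde h]+q-\sum_\pm\Big(\frac N2\mp z\Big)\Big(\frac12+O(N^{-0.53})\Big)\big(q(z\pm1)-q(z)\big).$$
Since $q(z\pm1)-q(z)=O(q/\sqrt N)$, the sum equals
$$\frac N2\big(\cosh N^{-1/2}-1\big)\,q-\frac z2\big(q(z+1)-q(z-1)\big)+o(q).$$
The middle term is nonpositive, so the sum is at most $(\frac14+o(1))q$. Thus $R[\tilde h-q]\ge R[\tilde h]+q/2$.

For $z\le0.6z_0$ we have $R[\tilde h]=W_2$. For larger $z$, we have $|R[\tilde h]-W_2|=O(N)$, while $q$ exceeds every power of $N$. Hence $R[\tilde h-q]\ge W_2$ everywhere, and Lemma 5.2(1) gives $h_2^0\ge\tilde h-q$. In stage $-1$ we have $q\le N^{-3}$. ∎

### 5.4 Proof of Theorem 5.1: The Privacy Loss and Uniqueness

Subtract $\ln\sum_{s'}e^{h_{s'}^b}$ from each $h_s^b$. This normalizes both layers exactly. It changes each $h_s^b$ by $O(N^{-3})$, and hence each $R[h_s^b]$ by $O(N^{-2})$. By Claim 5.5 and (14), Lemma 5.3 now applies with $L=8r$. We obtain a BNE strategy $\sigma$ for a menu of sensitivity at most $24r=\rho$.

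Consider a stage $j\ge0$ with leader $s$. Since $w_j\ge\eta z_0\to\infty$, some $y$ in that stage has $\alpha(v_j)\ge\frac34$. The definition of layer $1$, together with (11) and (14), gives
$$\sigma_s(1,y)\ge1-3e^{-3\beta/4},\qquad\sigma_1(0,y),\ \sigma_2(0,y)\le2e^{-\beta/2}.\tag{15}$$
In stage $J-1$ we have $z\ge\theta N/4$, and so $\beta\ge\theta^4N/64$. Since $\theta$ is an absolute multiple of $\rho$, the neighbors $(1,y)$ and $(0,y)$ satisfy the bounds of the theorem.

Finally, apply (15) in two consecutive stages. It shows that each of the three coupons is picked with probability above $\frac12$ by some type. On these three types the matrix of $\sigma$ is strictly diagonally dominant. So $\sigma_0,\sigma_1,\sigma_2$ are linearly independent, and by Lemma 4.1, $\sigma$ is the only BNE strategy. ∎

## 6 Conclusions and Future Directions

The adversary that differential privacy protects against need not be one that induces it. The sequential adversary makes a selfish agent differentially private under every prior, and every other payment with this property contains the same logarithmic score. With independent bits, the informed adversary gives the same guarantee for a choice between two coupons. For a choice among three, she can leave a bit fully exposed at some databases.

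Those databases are exponentially unlikely under the prior, and Theorem 4.3 shows that large divergences must be rare. We do not know how rare. It would be interesting to find the best tail bound on the privacy loss at a random database.

Two other questions remain open. Theorem 3.2 gives a necessary condition for $\kappa$-privacy, and we would like a concrete description of the convex functions that can be added to the logarithmic score without losing the guarantee. We also do not know whether some other scoring rule for the informed adversary gives a bound independent of $n$ for all menus.
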